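# One Task Suffices: A Short Proof of the PACOH Meta-Learning Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

*Meta-learning* uses a collection of tasks to choose a prior for future ones. The main theorem of Rothfuss et al. (2021) certifies this choice, by an argument that compares joint distributions over a prior and $n$ hypotheses. We give a simpler proof whose core concerns *one task and one prior*. It needs no joint hypothesis space, no chain rule for the KL divergence and no union bound. We also show that the printed theorem needs two corrections: its sub-gamma assumption must hold pointwise, and its confidence term is too small for some parameters. Our version keeps every term except the coefficient of $\ln(1/\delta)$. With the pointwise assumption, it implies the printed theorem for *all sample sizes and temperatures at which that theorem is true*.

## 1. Introduction

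A *meta-learner* sees $n$ tasks with $m$ examples each and proposes a distribution over priors. Its error on a new task can exceed its training error because the tasks are few, and also because each task has few examples. Theorem 2 of Rothfuss et al. (2021) controls both effects, for bounded and for sub-gamma losses. It underlies their PAC-optimal hyper-posterior (PACOH).

Existing proofs first aggregate each effect over all $n$ tasks and then combine the two results. The aggregation calls for distributions on tuples $(P,h_1,\dots,h_n)$ and a decomposition of their divergence. The combination involves two dependent random terms, and handling them by a union bound gives $\ln(2/\delta)$ in place of $\ln(1/\delta)$.

We reverse this order. Within a single task, the two effects combine by *convexity of the exponential*. What remains is an ordinary PAC-Bayesian argument with tasks as data points. The complete proof is Appendix A.1, and its only outside tools are the inequalities of Jensen and Markov and Hoeffding's lemma.

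The printed theorem cannot be proved verbatim, because it is false in its stated generality. Section 4 gives the valid statement, which is stronger than the printed one for large $n$ in the Bayesian setting $\lambda=n$, $\beta=m$. Section 5 shows that the corrections are needed.

## 2. Related Work

**PAC-Bayesian meta-learning.** The two-part argument goes back to Pentina & Lampert (2014) and Amit & Meir (2018). It is used for the present bound by Rothfuss et al. (2021), and again in the brief proof of Ding et al. (2021). Rezazadeh (2022) extends it to convex comparison functions, applying Markov's inequality once to a product of moment generating functions. Zakerinia et al. (2024) also use joint distributions and a KL decomposition. Single-step derivations are known for different, information-theoretic bounds (Chen et al., 2021; Hellström & Durisi, 2022).

Closest to our viewpoint are Riou et al. (2025), who treat the KL-regularized training error as a loss on priors. They bound the expected excess risk of Gibbs learners under bounded losses. We use the same quantity for arbitrary base learners and in high probability.

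**Exponential inequalities.** Our tools are not new. Bounds on annealed risks appear in Zhang (2006), Catoni (2007) and Grünwald & Mehta (2020). Chaining two exponential inequalities by convexity is the transitivity property of Mhammedi et al. (2019) and Grünwald et al. (2023). Our contribution is to perform this chaining before aggregating over tasks and, for bounded losses, to match the two temperatures so that Hoeffding's lemma is needed only once.

In the single-task setting, Morningstar et al. (2022) already observed that the prior-averaged tail assumption of Germain et al. (2016) does not support the proofs based on it. They replaced it with a pointwise one, as we do.

## 3. Background: Change of Measure and Annealing

**Preliminaries and notation.** Let $l:\mathcal H\times\mathcal Z\to\mathbb R$ be a loss. For a distribution $\mathcal D$ on $\mathcal Z$ and a sample $S=(z_1,\dots,z_m)$, write

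$$\mathcal L(h,\mathcal D)=\mathbb E_{z\sim\mathcal D}\,l(h,z),\qquad \hat{\mathcal L}(h,S)=\frac1m\sum_{j=1}^m l(h,z_j).$$

Replacing $h$ by a distribution $Q$ means averaging over $h\sim Q$. All maps are assumed measurable, and the expectations defining errors are assumed finite. A bound with an infinite KL term holds trivially.

**Change of measure.** For distributions $\rho,\pi$ and a $\rho$-integrable function $g$,

$$\mathbb E_\rho\, g-D_{KL}(\rho\|\pi)\le\ln\mathbb E_\pi e^{g}.\tag{1}$$

This is the Donsker–Varadhan inequality. When the divergence is finite, the left side equals $\mathbb E_\rho\ln\big(e^g/\frac{d\rho}{d\pi}\big)$, so (1) follows from Jensen's inequality.

**Annealed expectations.** For $u>0$, define

$$\mathbb E^{u}[X]=-\frac1u\ln\mathbb E\,e^{-uX}.$$

This operation is monotone and commutes with adding constants. By Jensen's inequality, $\mathbb E^u[X]\le\mathbb EX$. Tail assumptions give a converse. For $X\in[a,b]$, Hoeffding's lemma (Hoeffding, 1963) states that

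$$\mathbb E^u[X]\ge\mathbb EX-\frac{u(b-a)^2}{8}.\tag{2}$$

We call $X$ *$(s^2,c)$-sub-gamma* if $\ln\mathbb Ee^{u(\mathbb EX-X)}\le \frac{u^2s^2}{2(1-cu)}$ for $0<u<1/c$. Equivalently, for these $u$,

$$\mathbb E^u[X]\ge\mathbb EX-\frac{us^2}{2(1-cu)}.\tag{3}$$

## 4. The PAC-Bayesian Bound for Meta-Learning

This section states the results. Their proofs are in Appendix A.

**Meta-learning.** A task $\tau=(\mathcal D,S)$ is generated by drawing $\mathcal D$ from an environment $\mathcal T$ and then $S\sim\mathcal D^m$. The training tasks $\tau_1,\dots,\tau_n$ are independent copies of $\tau$. A fixed *base learner* maps a sample $S$ and a prior $P$ on $\mathcal H$ to a posterior $Q(S,P)$. The *hyper-prior* $\mathcal P$ is a fixed distribution over priors. For a *hyper-posterior* $\mathcal Q$, the transfer error and its empirical counterpart are

$$\mathcal L(\mathcal Q,\mathcal T)=\mathbb E_{P\sim\mathcal Q}R(P),\qquad R(P)=\mathbb E_\tau\,\mathcal L(Q(S,P),\mathcal D),$$

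$$\hat{\mathcal L}(\mathcal Q,S_{1:n})=\mathbb E_{P\sim\mathcal Q}\frac1n\sum_{i=1}^n\hat{\mathcal L}(Q(S_i,P),S_i).$$

**The bound.** For temperatures $\lambda,\beta>0$, set

$$\kappa=\frac1\lambda+\frac1{n\beta},\qquad w=\frac\lambda n+\frac\beta m,\qquad \kappa_0=\frac{1+1/m}{nw}=\frac{m+1}{m\lambda+n\beta}.$$

Since $1/\kappa_0$ is a weighted mean of $\lambda$ and $n\beta$, we have $\kappa_0\le1/\min(\lambda,n\beta)\le\kappa$. The inequality of interest is

$$\begin{aligned}\mathcal L(\mathcal Q,\mathcal T)\le{}&\hat{\mathcal L}(\mathcal Q,S_{1:n})+\kappa\,D_{KL}(\mathcal Q\|\mathcal P)\\&+\frac1{n\beta}\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}D_{KL}(Q(S_i,P)\|P)+\Psi+\eta\ln\frac1\delta.\end{aligned}\tag{4}$$

**Theorem 1.** *Let $\lambda,\beta>0$ and $\delta\in(0,1]$. In each of the following cases, with probability at least $1-\delta$, inequality (4) holds for all $\mathcal Q$ simultaneously.*

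*(I) The loss takes values in $[a,b]$, and*

$$\Psi=\Big(\frac\lambda{8n}+\frac\beta{8m}\Big)(b-a)^2,\qquad\eta=\kappa_0.$$

*Here the coefficient of $D_{KL}(\mathcal Q\|\mathcal P)$ may also be lowered to $\kappa_0$.*

*(II) For every $h$ and almost every $\mathcal D$, the variable $l(h,z)$, $z\sim\mathcal D$, is $(s_{\rm I}^2,c_{\rm I})$-sub-gamma. For $\mathcal P$-almost every $P$, the variable $\mathcal L(Q(S,P),\mathcal D)$ is $(s_{\rm II}^2,c_{\rm II})$-sub-gamma over the draw of $\tau$. Moreover $c_{\rm I}\beta<m$, $c_{\rm II}\lambda<n$, and*

$$\Psi=\underbrace{\frac{\beta s_{\rm I}^2}{2m(1-c_{\rm I}\beta/m)}}_{\psi_{\rm I}}+\underbrace{\frac{\lambda s_{\rm II}^2}{2n(1-c_{\rm II}\lambda/n)}}_{\psi_{\rm II}},\qquad\eta=\kappa.$$

The proof has three steps. The first bounds one exponential moment, for one task and one prior. The second multiplies over tasks and applies Markov's inequality. Together they bound an annealed transfer error, in the same way for both cases. The third step passes to the true transfer error by (2) or (3).

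The divergences $D_{KL}(Q(S_i,P)\|P)$ are part of the per-task loss from the outset. There is therefore no joint distribution to construct and no divergence to decompose. The two levels are merged before any probability is estimated, so only one random variable needs a tail bound.

Rothfuss et al. (2021) state (4) with the same values of $\Psi$ and with $\eta=1/\sqrt n$. Their form follows.

**Corollary 1.** *Theorem 1 holds with $\eta=1/\sqrt n$ in each of these situations:*

1. *in both cases, if $\kappa\le1/\sqrt n$;*
2. *in case (I), if $w\ge(1+1/m)/\sqrt n$;*
3. *in case (I), for all $\lambda,\beta>0$, if $\ln(1/\delta)\ge(b-a)^2$.*

For example, item 3 gives the printed bound at all temperatures for losses in $[0,1]$ and $\delta\le1/e$.

**Common temperatures.** For $\lambda=n$ and $\beta=m$, we have $\kappa=(1+1/m)/n$ and $\kappa_0=\kappa/2$. The confidence term thus improves from order $1/\sqrt n$ to order $1/n$.

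For $\lambda=\sqrt n$ and $\beta=\sqrt m$, item 2 gives the printed bounded-loss result for all $n$ and $m$. The sub-gamma confidence term acquires a factor $1+1/\sqrt{nm}$, which the next section shows to be unavoidable.

Changing $\eta$ does not change the minimizer of the right side of (4), so the PACOH itself is unaffected.

## 5. Counterexamples

Two points in the original argument need repair. First, its Step 3 assumes that a normalized log-moment generating function satisfies $\Upsilon(\gamma\sqrt n)=\sqrt n\,\Upsilon(\gamma)$. This fails already for a single hypothesis, where $\Upsilon$ does not depend on $\gamma$. Second, its sub-gamma conditions bound moment generating functions only after averaging over $P\sim\mathcal P$ and $h\sim P$. Such averaged bounds cannot be multiplied across observations that share the same $h$ or $P$.

Both points affect the statement as well as its proof.

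**Proposition 1.** *In each situation below, there are a learning problem and a $\delta$ for which (4) fails with probability greater than $\delta$.*

*(a) Case (II), for any $n,m,\lambda,\beta$ and any $0<\eta<\kappa$.*

*(b) Case (I) with $\eta=1/\sqrt n$, whenever $w<1/(2\sqrt n)$.*

*(c) Case (II) with either sub-gamma condition replaced by its averaged version, for any $\lambda=n\ge3$, $\beta=m\ge3$ and $\eta>0$.*

By (a), our sub-gamma confidence coefficient is optimal. With pointwise assumptions, the printed theorem as a whole is therefore valid at $(n,m,\lambda,\beta)$ *if and only if* $\kappa\le1/\sqrt n$. Corollary 1 covers this entire range.

The bounded-loss half, taken alone, holds more widely. We leave its printed constant undecided only when $\frac12\le w\sqrt n<1+\frac1m$ and $\ln(1/\delta)<(b-a)^2$. Theorem 1 still applies there with $\eta=\kappa_0$.

## 6. Conclusion

The PACOH bound is an ordinary PAC-Bayesian bound over tasks, once the within-task divergence is counted as part of the loss. The exponential moment it requires comes from a calculation on one task. This route shortens the proof and gives a confidence term valid at all admissible temperatures, which is optimal for sub-gamma losses.

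## References

- Amit, R. and Meir, R. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.
- Catoni, O. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.
- Chen, Q., Shui, C., and Marchand, M. Generalization bounds for meta-learning: An information-theoretic analysis. *NeurIPS*, 2021.
- Ding, N., Chen, X., Levinboim, T., Goodman, S., and Soricut, R. Bridging the gap between practice and PAC-Bayes theory in few-shot meta-learning. *NeurIPS*, 2021.
- Germain, P., Bach, F., Lacoste, A., and Lacoste-Julien, S. PAC-Bayesian theory meets Bayesian inference. *NeurIPS*, 2016.
- Grünwald, P. D. and Mehta, N. A. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. *JMLR*, 21, 2020.
- Grünwald, P. D., Pérez-Ortiz, M. F., and Mhammedi, Z. Exponential stochastic inequality. arXiv:2304.14217, 2023.
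- Hellström, F. and Durisi, G. Evaluated CMI bounds for meta learning: Tightness and expressiveness. *NeurIPS*, 2022.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- Mhammedi, Z., Grünwald, P. D., and Guedj, B. PAC-Bayes un-expected Bernstein inequality. *NeurIPS*, 2019.
- Morningstar, W. R., Alemi, A. A., and Dillon, J. V. PAC$^m$-Bayes: Narrowing the empirical risk gap in the misspecified Bayesian regime. *AISTATS*, 2022.
- Pentina, A. and Lampert, C. H. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.
- Rezazadeh, A. A unified view on PAC-Bayes bounds for meta-learning. *ICML*, 2022.
- Riou, C., Alquier, P., and Chérief-Abdellatif, B.-E. Bayes meets Bernstein at the meta level: An analysis of fast rates in meta-learning with PAC-Bayes. *JMLR*, 26, 2025.
- Rothfuss, J., Fortuin, V., Josifoski, M., and Krause, A. PACOH: Bayes-optimal meta-learning with PAC-guarantees. *ICML*, 2021. arXiv:2002.05551.
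- Zakerinia, H., Behjati, A., and Lampert, C. H. More flexible PAC-Bayesian meta-learning by learning learning algorithms. *ICML*, 2024.
- Zhang, T. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52, 2006.

## Appendix A. Proofs and Derivations

### A.1 Proof of Theorem 1

Put $u=\lambda/n$ and $v=\beta/m$. For a prior $P$ and a task $\tau=(\mathcal D,S)$, write $Q=Q(S,P)$ and define

$$F(P,S)=\hat{\mathcal L}(Q,S)+\tfrac1\beta D_{KL}(Q\|P),$$

$$A(P,\tau)=\mathbb E_{h\sim Q}\,\mathbb E^v_{z\sim\mathcal D}[l(h,z)],\qquad B(P)=\mathbb E^u_\tau[A(P,\tau)].$$

Thus $F$ is the regularized training error, while $A$ and $B$ are annealed versions of $\mathcal L(Q,\mathcal D)$ and $R(P)$. By (2) or (3), $A$ and $B$ are finite. We may ignore $\mathcal P$-null sets, because (4) is trivial unless $\mathcal Q\ll\mathcal P$.

**Step 1 (One task).** Fix $P$. Inequality (1), with $g(h)=\beta\big(\mathbb E^v_{z\sim\mathcal D}[l(h,z)]-\hat{\mathcal L}(h,S)\big)$, gives

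$$e^{\beta(A-F)}\le\mathbb E_{h\sim P}\prod_{j=1}^m\frac{e^{-v\,l(h,z_j)}}{\mathbb E_{z\sim\mathcal D}\,e^{-v\,l(h,z)}}.$$

Given $h$ and $\mathcal D$, the factors are independent with mean one. Hence $\mathbb E_\tau e^{\beta(A-F)}\le1$. Also $\mathbb E_\tau e^{u(B-A)}=1$, by the definition of $B$.

Let $t=1/(n\kappa)$, so that $t/u+t/\beta=1$. By convexity of the exponential,

$$\mathbb E_\tau e^{t(B-F)}\le\frac tu\,\mathbb E_\tau e^{u(B-A)}+\frac t\beta\,\mathbb E_\tau e^{\beta(A-F)}\le1.\tag{5}$$

**Step 2 (Independent tasks).** By (5) and independence, the random variable

$$W=\mathbb E_{P\sim\mathcal P}\prod_{i=1}^ne^{t(B(P)-F(P,S_i))}$$

has mean at most one. By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$. On this event, apply (1) with $g(P)=t\sum_i(B(P)-F(P,S_i))$ and divide by $nt=1/\kappa$. For every $\mathcal Q$, this gives

$$\mathbb E_{P\sim\mathcal Q}B(P)\le\mathbb E_{P\sim\mathcal Q}\frac1n\sum_{i=1}^nF(P,S_i)+\kappa\Big(D_{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta\Big).\tag{6}$$

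The first term on the right is the empirical error plus the sum of within-task divergences in (4). It remains to show that $B\ge R-\Psi$.

**Step 3 (Removing the annealing).**

**Case I: bounded loss.** Use Steps 1 and 2 with $(nw,mw)$ in place of $(\lambda,\beta)$. Then $u=v=w$, the coefficient $\kappa$ in (6) becomes $\kappa_0$, and the coefficient of the divergence in $F$ becomes $1/(mw)\le1/\beta$.

By Jensen's inequality, replacing $\mathbb E_{h\sim Q}$ by $\mathbb E^w_{h\sim Q}$ can only decrease $B$. Nested annealed expectations at the same temperature collapse into one, so

$$B(P)\ge-\frac1w\ln\mathbb E_\tau\mathbb E_{h\sim Q}\mathbb E_{z\sim\mathcal D}\,e^{-w\,l(h,z)}\ge R(P)-\frac{w(b-a)^2}8=R(P)-\Psi.$$

The second inequality is (2) for the test loss $l(h,z)$, whose mean under this sampling is $R(P)$.

**Case II: sub-gamma loss.** The first assumption and (3) give $A\ge\mathcal L(Q,\mathcal D)-\psi_{\rm I}$. Monotonicity and the second assumption then give

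$$B(P)\ge\mathbb E^u_\tau[\mathcal L(Q,\mathcal D)]-\psi_{\rm I}\ge R(P)-\psi_{\rm II}-\psi_{\rm I}.\qquad\square$$

### A.2 Proof of Corollary 1

In items 1 and 2, the coefficient $\eta$ of Theorem 1 is at most $1/\sqrt n$.

For item 3, we may assume $w<2/\sqrt n$, since otherwise item 2 applies. Multiply $\lambda$ and $\beta$ by $4/(w\sqrt n)>1$ and apply Theorem 1. The KL coefficients decrease and $w$ becomes $4/\sqrt n$. The last two terms of (4) then sum to

$$\frac{(b-a)^2}{2\sqrt n}+\frac{1+1/m}{4\sqrt n}\ln\frac1\delta\le\frac1{\sqrt n}\ln\frac1\delta.\qquad\square$$

### A.3 Proof of Proposition 1

**Part (a).** Let $\mathcal H=\mathcal Z=\mathbb R$ and $l(h,z)=h+z$, and let every task have $\mathcal D=\mathcal N(0,s^2)$. Take $\mathcal P=\mathcal Q$ to be the point mass at $P=\mathcal N(0,\sigma^2)$. The base learner translates its prior by $r\bar z$, where $\bar z$ is the sample mean and $r=n\beta/\lambda$.

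Then $\mathcal L(Q,\mathcal D)=r\bar z$, and the transfer error is zero. Case (II) applies with $s_{\rm I}^2=s^2$, $s_{\rm II}^2=r^2s^2/m$ and $c_{\rm I}=c_{\rm II}=0$. These give

$$\Psi=\frac{\beta(1+r)s^2}{2m},\qquad\kappa=\frac{1+r}{n\beta}.$$

The transfer error minus the empirical error is

$$G=-\frac{1+r}n\sum_{i=1}^n\bar z_i\sim\mathcal N(0,2\kappa\Psi).$$

For $x>0$, choose $s$ so that $\Psi=\kappa x^2/2$, and set $\delta=e^{-\kappa x^2/(2\eta)}$. As $x\to\infty$,

$$\Pr\big(G>\Psi+\eta\ln\tfrac1\delta\big)=\Pr\big(\mathcal N(0,1)>x\big)=e^{-(1+o(1))x^2/2}.$$

Since $\eta<\kappa$, this exceeds $\delta$ for large $x$. Fix such an $x$.

The only other nonzero terms of (4) come from $D_{KL}(Q(S_i,P)\|P)=r^2\bar z_i^2/(2\sigma^2)$. They decrease to zero as $\sigma\to\infty$, and the law of the data does not depend on $\sigma$. So (4) fails with probability greater than $\delta$ for large $\sigma$. By continuity of $\Psi$, the same holds for sufficiently small positive $c_{\rm I},c_{\rm II}$.

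**Part (b).** Take a single hypothesis, so that all divergences vanish, and let $l(h,z)=z\in[0,2/w]$. Let $\mathcal D$ be the point mass at $0$ or at $2/w$, with equal probability. The transfer error is $1/w$, and $\Psi=1/(2w)$.

Set $\delta=e^{-n}$. With probability $2^{-n}>\delta$, the empirical error is zero. Inequality (4) then requires $1/(2w)\le\sqrt n$, contrary to the assumption.

**Part (c).** Let $\mathcal H=\{0,1\}$, $\mathcal Z=\{-M,M\}$, $l(h,z)=hz$ and $\varepsilon=e^{-2M}$. We use one problem for each condition.

- *First condition averaged.* Every $\mathcal D$ is uniform on $\mathcal Z$. Both $\mathcal P$ and $\mathcal Q$ are concentrated on the prior with $P(\{1\})=\varepsilon$. The base learner always outputs the point mass at $1$.
- *Second condition averaged.* Each $\mathcal D$ is the point mass at a uniformly chosen element of $\mathcal Z$, and $Q(S,P)=P$. The hyper-prior gives mass $\varepsilon$ to the point mass at $1$ and the rest to the point mass at $0$. The hyper-posterior is concentrated on the former.

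In each problem, the centered variable in the other condition is identically zero. The averaged moment generating function satisfies, for $0<\gamma<2$,

$$1+\varepsilon(\cosh\gamma M-1)\le1+\varepsilon\,\frac{\gamma^2}4(\cosh2M-1)\le1+\frac{\gamma^2}8\le e^{\gamma^2/2},$$

where the first inequality compares power series termwise. The assumptions therefore hold with variance factors $1$ and scale parameters $1/2$. This gives $\Psi=2$ for every $M$.

Fix $\delta<2^{-nm}$. With probability at least $2^{-nm}$, all observations equal $-M$. The empirical error is then $-M$, while the transfer error is zero. The KL terms of (4) total $2M/m\le2M/3$ in the first problem and $2\kappa M\le8M/9$ in the second. Thus (4) would imply $M/9\le2+\eta\ln(1/\delta)$, which is false for large $M$. $\square$
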